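\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\lb}{\lambda}
\newcommand{\ub}{\mu}
\newcommand{\costr}{\mathfrak C}
\DeclareMathOperator{\disc}{disc}

\title{How Many Agents Can Be Kept from Deviating in Additively Separable Hedonic Games with Size Bounds?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many agents can be left without a beneficial deviation in an additively separable hedonic game whose coalition sizes must lie between fixed bounds $2\le\lb<\ub$.
For contractual individual stability, and for all concepts that forbid deviators to leave an undersized coalition behind, this is possible for all but a constant number of agents.
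For Nash, individual, and contractual Nash stability, linearly many deviators can be unavoidable whenever $\ub$ does not divide the number $n$ of agents.
Our main results determine the guarantee for Nash stability up to a factor $O(\log\log d)$, where $d\ge1$ is the number of agents missing to the next multiple of $\ub$.
If $n$ is sufficiently large in terms of $\ub$, every game has a partition in which $\Omega(n/\log(d+1))$ agents have no deviation.
For large $d$, there are games in which no partition has more than $O(n\log\log d/\log d)$ such agents.
Both bounds also hold for contractual Nash stability if $\lb\ge\ub/2$ and for individual stability if $\lb=\ub-1$.
\end{abstract}

\section{Introduction}

Suppose that a lecturer announces the project teams of a large course and waits for the requests to switch.
A request only makes sense if the desired team has a free seat.
Hence, if the class size is a multiple of the maximum team size, the lecturer can forestall all requests by filling every team.
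Otherwise, some seats must stay vacant, but their number can be kept below the size of one team, however large the class is.
One might hope that, with well-chosen teams, so few seats tempt only few students.

\citet{BDEG25} formalize this setting as an additively separable hedonic game (ASHG) with a lower bound $\lb$ and an upper bound $\ub$ on coalition sizes.
They study Nash stability (NS), individual stability (IS), contractual Nash stability (CNS), and contractual individual stability (CIS).
Each concept has a starred variant, under which a deviator must not leave fewer than $\lb$ agents behind.
Of these eight concepts, they find that only CIS$^*$ can always be satisfied.

This does not tell the lecturer whether to expect three requests or three hundred.
Two of the counterexamples of \citet{BDEG25} have at most $2\lb+1$ agents.
The third is a directed cycle, which can be cut into segments so that only a constant number of agents wish to move.
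Nor is there an evident gain from taking many copies of a counterexample, because nearly all copies can be packed into full coalitions.
We therefore call an agent \emph{content} if they have no deviation of the type under consideration, and ask how many agents can be made content in the worst case.
Throughout, we fix $2\le\lb<\ub$ and let the number $n$ of agents be large in terms of $\ub$.
The key parameter turns out to be the \emph{deficit} $d=\ub\lceil n/\ub\rceil-n$, the least possible number of vacant seats.

We begin by separating the eight concepts into two groups.
For CIS and the four starred concepts, short arguments show that all but fewer than $\ub^2$ agents can be made content.
The same holds for every concept if valuations are symmetric.
For NS, IS, and CNS, however, any positive deficit allows for games in which every partition has at least $n/(2\ub)$ deviators.

We then turn to the fraction of content agents.
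For $d\ge1$, a random partition makes about $n/(d+1)$ agents NS-content, and without additive separability this cannot in general be improved by more than a logarithmic factor.
Our first main result (Theorem~\ref{thm:positive}) improves the dependence on $d$ exponentially: every ASHG has a partition with at least
\[
\frac{n}{400(\log d+4)}
\]
NS-content agents.
Our second main result (Theorem~\ref{thm:negative}) shows that this is nearly optimal.
Once $d$ exceeds an absolute constant, there are ASHGs in which every partition has at most
\[
100\cdot\frac{\log\log d}{\log d}\cdot n
\]
NS-content agents.
Neither bound depends on $\lb$, and $\ub$ enters only through $d$ and the required size of $n$.
In particular, for large $\ub$, a number of vacant seats that does not grow with $n$ can make $99\%$ of the agents want to move, whichever partition is chosen.

Finally, we consider the effect of consent.
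The positive result applies to all concepts.
The negative one extends to CNS if $\lb\ge\ub/2$ and to IS if $\lb=\ub-1$.
For IS, some restriction is necessary: if $\lb\le\ub/2$, an absolute constant fraction of the agents can always be made IS-content.

\section{Related Work}

Hedonic games go back to \citet{DrGr80}, and ASHGs were studied by \citet{BoJa02}, who use social welfare as a potential for symmetric valuations.
The work closest to ours is that of \citet{BDEG25}, from whom we take the model and all stability concepts.
They ask whether every agent can be content and how hard this is to decide.
Our Proposition~\ref{prop:bounded} adapts their welfare arguments, and the first game in Theorem~\ref{thm:linear} is a weighted version of their directed cycle.

Other work on size constraints concerns group stability and welfare under an upper bound \citep{LHSA24}, swaps between coalitions of fixed sizes \citep{BMM22}, and the complexity of individual rationality under lower and upper bounds \citep{FGMS26,ScSc26}.
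We are not aware of earlier bounds on the number of deviating agents in this setting.

Counting violations of stability is common in matching theory.
There, one minimizes the number of blocking pairs or blocking agents \citep{ABM06,BMM10,CHSY18}, or the number of blocking pairs per agent \citep{GlMa26}.
For hedonic games, \citet{FFKV23} bound the fraction of coalitions that block a partition.
These measures concern deviations by pairs or groups, which do not need a vacant seat in an existing coalition.

Our proofs use two classical tools.
Lemma~\ref{lem:regular} is a weak regularity lemma, proved by the energy increment method \citep{Szem78,FrKa99}.
We combine it with the usual embedding argument that intersects neighborhoods one at a time \citep[see][]{KoSi96}.
Lemma~\ref{lem:random} is a quantitative form of the observation of \citet{Erdo63} that small sets in a random tournament have a common dominator.
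We prove both lemmas in the form that we need.

\section{Preliminaries}

We write $[i]=\{1,\dots,i\}$, and $\log$ denotes the binary logarithm.

\subsection{Hedonic Games}

A \emph{hedonic game} consists of a set $N$ of $n$ agents, each of whom has a weak order over the subsets of $N$, or \emph{coalitions}, that contain them.
In an \emph{additively separable hedonic game} $(N,v)$, agent $a$ has a valuation $v_a(b)\in\mathbb R$ for every other agent $b$.
We set $v_a(a)=0$ and $v_a(X)=\sum_{b\in X}v_a(b)$, and $a$ ranks coalitions by this sum.
Thus, $a$ has utility $v_a(C)$ in their coalition $C$ and would obtain $v_a(S)$ by joining another coalition $S$.
The game is \emph{symmetric} if $v_a(b)=v_b(a)$ for all $a,b\in N$.

Fix integers $2\le\lb<\ub$.
A \emph{$(\lb,\ub)$-partition} is a partition of $N$ into coalitions with at least $\lb$ and at most $\ub$ members.
One with exactly $k$ coalitions exists if and only if $k\lb\le n\le k\ub$ \citep[Proposition~4.2]{BDEG25}.
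A coalition $C$ has $\ub-|C|$ \emph{vacant seats}.
It is \emph{full} if this number is zero and \emph{open} otherwise.
The \emph{deficit} of $n$ is
\[
d=\ub\lceil n/\ub\rceil-n\in\{0,\dots,\ub-1\}.
\]
Every $(\lb,\ub)$-partition has at least $d$ vacant seats in total.

We say that a statement holds for \emph{large $n$} if it holds whenever $n$ exceeds a threshold that depends only on $\ub$.
Likewise, the terms $O(1)$, $o(1)$, and $o(n)$ refer to $n\to\infty$ for fixed $\ub$, uniformly over all games and partitions.

\subsection{Deviations and Content Agents}

Let $\costr$ be a $(\lb,\ub)$-partition and $a\in C\in\costr$.
Since $\lb\ge2$, agent $a$ cannot start a new coalition, so the only \emph{permissible} moves lead into an open coalition $S\in\costr\setminus\{C\}$.
Such a move is an \emph{NS deviation} if $a$ strictly prefers $S\cup\{a\}$ to $C$.
In an ASHG, an NS deviation is
\begin{itemize}
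\item an \emph{IS deviation} if $v_b(a)\ge0$ for all $b\in S$,
\item a \emph{CNS deviation} if $v_b(a)\le0$ for all $b\in C$, and
\item a \emph{CIS deviation} if both conditions hold.
\end{itemize}
A deviation is \emph{feasible} if $|C|>\lb$.
The concepts NS$^*$, IS$^*$, CNS$^*$, and CIS$^*$ only allow feasible deviations.

For any of the eight concepts $\alpha$, an agent is \emph{$\alpha$-content} in $\costr$ if they have no $\alpha$ deviation, and an \emph{$\alpha$-deviator} otherwise.
A partition satisfies $\alpha$ if all agents are $\alpha$-content.
An NS-content agent is content under every concept.
If $d=0$, then all agents are NS-content in any partition into full coalitions.

\section{Bounded and Linear Numbers of Deviators}\label{sec:growth}

We first determine for which concepts the number of deviators can be bounded independently of $n$.

\begin{proposition}\label{prop:bounded}
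Let $2\le\lb<\ub$ and consider an ASHG that admits a $(\lb,\ub)$-partition.
If $\alpha$ is CIS or a starred concept, then some $(\lb,\ub)$-partition has fewer than $\ub^2$ $\alpha$-deviators.
If the game is symmetric, this holds for all eight concepts.
\end{proposition}

\begin{proof}
By assumption, there are $(\lb,\ub)$-partitions into $\lfloor n/\lb\rfloor$ and into $\lceil n/\ub\rceil$ coalitions.
In a partition of the first kind, the coalition sizes exceed $\lb$ by at most $\lb-1$ in total.
Hence, at most $(\lb-1)(\lb+1)$ agents belong to coalitions of size more than $\lb$, and only they can have feasible deviations.

Now choose a partition of the second kind that maximizes the sum of utilities.
A feasible deviation leads to another partition of this kind.
A CIS deviation increases the sum of utilities, and in a symmetric game an NS deviation increases it by twice the gain of the deviator.
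In both cases, all deviators therefore belong to coalitions of size $\lb$.
These coalitions are open, so there are at most $d<\ub$ of them.
\end{proof}

The other three concepts behave differently.
For CNS, and again in Theorem~\ref{thm:negative}, we need a random-like relation on the agents.
Given a relation $\to$ on $N$, we write $a\to X$ if $a\to b$ for all $b\in X$.

\begin{lemma}\label{lem:random}
Let $p\in(0,1/2]$ and let $\mathcal Z$ be a family of $O(1)$ subsets of $N$.
For large $n$, there is an asymmetric relation $\to$ on $N$, which is a tournament if $p=1/2$, with the following properties.
\begin{enumerate}
\item[(a)] For every $a\in N$, at most $pn+n^{2/3}$ agents $b$ satisfy $a\to b$.
\item[(b)] Let $Z\in\mathcal Z$, $r\le\lceil\log n\rceil$, and $t\le\ub$, and let $X_1,\dots,X_r\subseteq N$ be pairwise disjoint sets of size at most $t$.
Then all but at most $\exp(-rp^t)|Z|+n^{2/3}$ agents $a\in Z$ satisfy $a\to X_i$ for some $i\in[r]$.
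\end{enumerate}
\end{lemma}

\begin{proof}
Independently for each pair $\{a,b\}$, set $a\to b$ with probability $p$, set $b\to a$ with probability $p$, and leave the pair unrelated otherwise.
Fix sets as in (b).
The agents of $Z$ outside $X_1\cup\dots\cup X_r$ violate the condition independently, each with probability at most $(1-p^t)^r\le\exp(-rp^t)$.
Since the union has $O(\log n)$ members, Hoeffding's inequality shows that (b) fails for these sets with probability $\exp(-\Omega(n^{1/3}))$.
The same bound applies to (a) for a fixed agent.
A union bound over the $\exp(O(\log^2n))$ choices completes the proof.
\end{proof}

\begin{theorem}\label{thm:linear}
Let $2\le\lb<\ub$ and let $\alpha$ be NS, IS, or CNS.
For large $n$ with deficit $d\ge1$, there is an ASHG with $n$ agents in which every $(\lb,\ub)$-partition has at least $n/(2\ub)$ $\alpha$-deviators.
\end{theorem}

\begin{proof}
Let $N=\mathbb Z/n\mathbb Z$ and define $v^\circ_a(a+j)=2^{-j}$ for $j\in[n-1]$.
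For any two disjoint nonempty sets $C,S\subseteq N$,
\begin{equation}\label{eq:cycle}
\text{some } a\in C \text{ satisfies } v^\circ_a(S)>v^\circ_a(C).
\end{equation}
Indeed, in the cyclic order on $C\cup S$, some $a\in C$ is directly followed by some $a+j\in S$, and then $v^\circ_a(C)<2^{-j}\le v^\circ_a(S)$.
Every $(\lb,\ub)$-partition has an open coalition $S$.
By \eqref{eq:cycle}, each of the at least $n/\ub-1$ other coalitions contains an NS-deviator in $(N,v^\circ)$.
As valuations are nonnegative, these agents are also IS-deviators.

For CNS, apply Lemma~\ref{lem:random} with $p=1/(4\ub^2)$ and $\mathcal Z=\{N\}$.
For $a\ne b$, set
\[
v_a(b)=\begin{cases}0&\text{if } a\to b,\\ -\ub&\text{if } b\to a,\\ v^\circ_a(b)-1&\text{otherwise.}\end{cases}
\]
All valuations are nonpositive, so every NS deviation is a CNS deviation.
Consider any $(\lb,\ub)$-partition.

First, assume that it has at least $\lceil\log n\rceil$ open coalitions.
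By property (b), all but $o(n)$ agents can obtain utility $0$ by joining one of them.
Among any two agents, at least one values the other negatively.
Since $\lb\ge2$, every coalition thus has a member with negative utility.
This yields at least $n/\ub-o(n)$ deviators.

Otherwise, there are $n/\ub-o(n)$ full coalitions.
Fix an open coalition $S$, and discard every full coalition containing an agent $a$ with $b\to a$ for some $b\in S$.
By property (a), we discard at most $n/(4\ub)+o(n)$ coalitions.
Let $C$ be a remaining full coalition.
Every $a\in C$ satisfies $v_a(S)\ge v_a^\circ(S)-(\ub-1)>-\ub$.
If $b\to a$ for some $a,b\in C$, then $v_a(C)\le-\ub$, so $a$ is a deviator.
If not, then $v_a(C)=v^\circ_a(C)-(\ub-1)$ for all $a\in C$, and \eqref{eq:cycle} yields a deviator in $C$.
Hence, there are at least $3n/(4\ub)-o(n)$ deviators.
\end{proof}

\section{The Fraction of Content Agents}

By Theorem~\ref{thm:linear}, the guarantee for NS, IS, and CNS is a proper fraction of the agents whenever $d\ge1$.
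In this section, we study how this fraction depends on $d$.

\subsection{Arbitrary Preferences}

We start with a benchmark that does not use additive separability.

\begin{proposition}\label{prop:general}
Let $2\le\lb<\ub$ and let $n$ be large with deficit $d\ge1$.
Every hedonic game with $n$ agents has a $(\lb,\ub)$-partition with at least $(n-d(\ub-1))/(d+1)$ NS-content agents.
If $\lb=\ub-1$ and $d\ge2$, then some hedonic game with $n$ agents has no $(\lb,\ub)$-partition with more than $(\ln d+2)n/d$ NS-content agents.
\end{proposition}

\begin{proof}
Choose uniformly at random a partition into coalitions $S_1,\dots,S_d$ of size $\ub-1$ and full coalitions.
Given that $a$ belongs to a full coalition $C$, the sets $C\setminus\{a\},S_1,\dots,S_d$ are exchangeable.
Hence, $a$ is NS-content with conditional probability at least $1/(d+1)$, which proves the first statement.

For the second statement, let $j=\lceil\ub\ln d/d\rceil$.
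Independently for every set of $\ub$ agents, declare $j$ uniformly random members its \emph{winners}.
Each agent has three indifference classes.
From best to worst, these are the full coalitions in which they win, the other full coalitions, and all remaining coalitions.
Given disjoint sets $S_1,\dots,S_d$ of size $\ub-1$, each agent $a$ outside them wins in none of the sets $S_i\cup\{a\}$ with probability $(1-j/\ub)^d\le1/d$, independently of the other agents.
By Hoeffding's inequality and a union bound, we can fix the winners so that, for all choices of $S_1,\dots,S_d$, there are at most $n/d+o(n)$ such agents.

Every $(\ub-1,\ub)$-partition has $d\ge2$ distinct open coalitions $S_1,\dots,S_d$, so no member of an open coalition is content.
A content member $a$ of a full coalition wins there or wins in none of the sets $S_i\cup\{a\}$.
Hence, at most $jn/\ub+n/d+o(n)$ agents are content.
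As $j/\ub<(\ln d+1)/d$, the statement follows.
\end{proof}

\subsection{A Logarithmic Guarantee}

We now show that additive separability improves the dependence on $d$ exponentially.

\begin{theorem}\label{thm:positive}
Let $2\le\lb<\ub$ and let $n$ be large with deficit $d\ge1$.
Then every ASHG with $n$ agents has a $(\lb,\ub)$-partition with at least $n/(400(\log d+4))$ NS-content agents.
\end{theorem}

The idea is to sort the agents into classes within which the opinions of different agents are nearly independent.
Each open coalition consists of about $\log d$ \emph{layers}, all drawn from the same random list of classes.
With constant probability, an agent then finds a mediocre layer in each of the $d$ open coalitions.
A full coalition consists of one layer of random \emph{leaders} and many \emph{followers}.
Independence lets us choose followers who are, for all leaders at once, among the best of their class.
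For a typical leader, with constant probability, the other leaders match the mediocre layer and the followers match everything else.
Since about one member in $\log d$ is a leader, this gives the bound.

We first construct the classes.
Suppose that every agent $a$ assigns a \emph{grade} $\chi_a(b)\in[M]$ to every $b\in N$.
For nonempty $X\subseteq N$, let $\pi_a(c\mid X)$ be the fraction of agents $b\in X$ with $\chi_a(b)=c$.
For $\emptyset\ne W\subseteq P\subseteq N$, define
\[
\disc_a(W,P)=\frac{|W|}{|P|}\max_{c\in[M]}\bigl|\pi_a(c\mid W)-\pi_a(c\mid P)\bigr|,
\qquad
\disc(P)=\max_{\emptyset\ne W\subseteq P}\frac1n\sum_{a\in N}\disc_a(W,P).
\]

\begin{lemma}\label{lem:regular}
For every $\varepsilon>0$, there is a partition $\mathcal P$ of $N$ into at most $2^{1/\varepsilon^2}$ classes such that $\sum_{P\in\mathcal P}\frac{|P|}{n}\disc(P)\le\varepsilon$.
\end{lemma}

\begin{proof}
Define the energy of $\mathcal P$ as $\frac1n\sum_{a}\sum_{P\in\mathcal P}\frac{|P|}{n}\sum_c\pi_a(c\mid P)^2\in[0,1]$.
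Start with $\mathcal P=\{N\}$.
While the desired inequality fails, split every class $P$ into the nonempty sets among $W$ and $P\setminus W$, where $W$ attains $\disc(P)$.
For each $a$, with $Q$ ranging over the parts of $P$, we have
\[
\sum_c\Bigl(\sum_Q\frac{|Q|}{|P|}\pi_a(c\mid Q)^2-\pi_a(c\mid P)^2\Bigr)
=\sum_c\sum_Q\frac{|Q|}{|P|}\bigl(\pi_a(c\mid Q)-\pi_a(c\mid P)\bigr)^2
\ge\disc_a(W,P)^2.
\]
By Jensen's inequality, each step increases the energy by more than $\varepsilon^2$.
Hence, there are at most $1/\varepsilon^2$ steps, each of which at most doubles the number of classes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Let $K=\lceil\log d\rceil+3$.
It suffices to make $n/(400K)$ agents NS-content.
If $K\ge\ub$, then $K\ge d+1$, and Proposition~\ref{prop:general} does so.
Hence, assume that $J=\lfloor(\ub-1)/K\rfloor$ is positive.
Note that $\ub/K\le J+1\le\ub$.
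Fix integers $\omega_1,\dots,\omega_J\ge K-1$ with $\sum_j(\omega_j+1)=\ub-1$.
We use the following constants, none of which depends on $n$:
\[
\delta=10^{-4},\qquad M=\frac{2\ub^3}{\delta},\qquad \eta=\frac{\delta}{\ub^3M},\qquad \gamma=\frac15\Bigl(\frac\eta2\Bigr)^{\ub},\qquad \varepsilon=\frac{\delta\gamma\eta}{8\ub^2}.
\]

For every agent $a$, sort $N$ in nondecreasing order of $v_a$ and cut this list into $M$ nonempty intervals of size at most $2n/M$.
Let the grade $\chi_a(b)$ be the index of the interval containing $b$, and let $\underline v_a(c)$ be the smallest valuation in interval $c$.
Let $\mathcal P$ be given by Lemma~\ref{lem:regular}, so that $|\mathcal P|=O(1)$.

A \emph{sample} is generated as follows, independently for every $j\in[J]$.
Choose a class $P_j\in\mathcal P$ with probability proportional to its size.
Then draw agents $b_{i,j,\ell}\in P_j$ for $i\in[d]$ and $\ell\in[\omega_j+1]$, independently and uniformly, and let $B_j$ be the set of these agents.
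A sample has fewer than $\ub^2$ draws, each of which is uniformly distributed on $N$.
Two draws coincide with probability at most $|\mathcal P|/n=o(1)$.

For an agent $a$, let $Y_a$ be the sum of $a$'s valuations for $J$ independent uniformly random agents.
Moreover, for a random sample, let
\[
T_a=\sum_{j\in[J]}\omega_j\max_{b\in B_j}v_a(b).
\]
Fix quantiles $y_a,t_a\in\mathbb R$ of these random variables such that
\begin{equation}\label{eq:quantiles}
\Pr[Y_a>y_a]\le\tfrac18\le\Pr[Y_a\ge y_a]
\qquad\text{and}\qquad
\Pr[T_a>t_a]\le\tfrac14\le\Pr[T_a\ge t_a].
\end{equation}
Our first step is to choose the open coalitions.

\begin{claim}\label{cl:open}
There are pairwise disjoint sets $S_1,\dots,S_d$ of size $\ub-1$ such that at least $(3/8-o(1))n$ agents $a$ satisfy $v_a(S_i)\le y_a+t_a$ for all $i\in[d]$.
\end{claim}

\begin{proof}
Take a sample and let $S_i$ consist of the draws with first index $i$.
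Fix an agent $a$.
For $i\in[d]$ and $\ell\in[K]$, consider the layer value $Y_{i,\ell}=\sum_jv_a(b_{i,j,\ell})$.
Each layer value is distributed as $Y_a$.
Given $P_1,\dots,P_J$, the layer values are independent and identically distributed.
Let $q$ be the conditional probability that a given layer value exceeds $y_a$.
By \eqref{eq:quantiles}, $\mathbb E[q]\le1/8$, and so $\Pr[q>1/2]\le1/4$.
If $q\le1/2$, the conditional probability that, for some $i$, all of $Y_{i,1},\dots,Y_{i,K}$ exceed $y_a$ is at most $d2^{-K}\le1/8$.

Hence, with probability at least $1-\frac14-\frac18-\frac14-o(1)=\frac38-o(1)$, every $S_i$ has a layer of value at most $y_a$, we have $T_a\le t_a$, and all draws are distinct.
Outside this layer, $S_i$ consists of $\omega_j$ members of $B_j$ for each $j$.
Thus, $v_a(S_i)\le y_a+T_a\le y_a+t_a$.
The claim follows by summing over $a$ and choosing a best sample with distinct draws.
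\end{proof}

Fix such sets $S_1,\dots,S_d$ and call the agents in Claim~\ref{cl:open} \emph{modest}.
From now on, samples only serve to specify the grades that followers should have.
For a sample and an agent $a$, define
\[
c_{a,j}=\max_{b\in B_j}\chi_a(b)
\qquad\text{and}\qquad
\underline T_a=\sum_{j\in[J]}\omega_j\,\underline v_a(c_{a,j}).
\]
Valuations within a grade can differ arbitrarily.
Still, rounding them down loses little in probability.

\begin{claim}\label{cl:round}
For every agent $a$, it holds that $\Pr[\underline T_a\ge t_a]\ge1/4-\delta$.
\end{claim}

\begin{proof}
Fix $x\in\mathbb R$ and $j\in[J]$.
If $\underline v_a(c_{a,j})<x\le\max_{b\in B_j}v_a(b)$, then $B_j$ meets an interval that contains both a valuation below $x$ and a valuation of at least $x$.
There is at most one such interval, so this event has probability at most $2\ub^2/M$.
Now replace the summands of $T_a$ by those of $\underline T_a$ one at a time.
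Summands with different indices are independent.
Conditioning on the other summands, we see that each replacement decreases the probability of reaching $t_a$ by at most $2\ub^2/M$.
The total loss is at most $2\ub^3/M=\delta$.
\end{proof}

We now form the full coalitions.
Let $N'=N\setminus(S_1\cup\dots\cup S_d)$ and choose a uniformly random set $L\subseteq N'$ of size $\lceil n/2\rceil$.
Perform $R=\lfloor n/(4\ub)\rfloor$ rounds of the following procedure.
\begin{enumerate}
\item Generate a fresh sample, independently of all other random choices.
\item Draw \emph{leaders} $a_1,\dots,a_{J+1}$ one after another, each uniformly among the agents of $L$ that have never been drawn as a leader.
\item For $j\in[J]$, let $W_{j,0}$ be the set of agents in $P_j\cap(N'\setminus L)$ that are not yet in a coalition.
For $i\in[J+1]$, let $W_{j,i}=\{b\in W_{j,i-1}\colon\chi_{a_i}(b)=c_{a_i,j}\}$.
\item The round \emph{succeeds} if $|W_{j,J+1}|\ge\ub$ for all $j$.
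In this case, choose $\omega_j$ \emph{followers} from $W_{j,J+1}$ for each $j$, all distinct, and let the leaders and followers form a coalition.
\end{enumerate}
Each coalition formed in this way has $J+1+\sum_j\omega_j=\ub$ members.
Since $\ub$ divides $|N'|=n+d-d\ub$, we can group the remaining agents of $N'$ into full coalitions after the last round.
Together with $S_1,\dots,S_d$, this yields a $(\lb,\ub)$-partition.

\begin{claim}\label{cl:success}
Each round succeeds with probability at least $1-2\delta-o(1)$.
\end{claim}

\begin{proof}
We bound the probabilities of three bad events.

The first is that $|P_j|<\sqrt n$ or $|W_{j,0}|<|P_j|/5$ for some $j$.
A class of size less than $\sqrt n$ is chosen with probability $o(1)$.
Consider any other class $P$.
The hypergeometric variable $|P\cap L|$ has mean $(1/2+o(1))|P|$ and variance at most $|P|$.
The number of followers ever taken from $P$ is at most the sum of $\omega_j$ over all rounds and indices with $P_j=P$.
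This is a sum of independent variables, with mean at most $R\ub|P|/n\le|P|/4$ and variance at most $\ub|P|$.
By Chebyshev's inequality, with probability $1-o(1)$, at least $|P|/5$ agents of $P\cap(N'\setminus L)$ never become followers.
As $|\mathcal P|=O(1)$, the first event has probability $o(1)$.

The second is that $\pi_{a_i}(c_{a_i,j}\mid P_j)<\eta$ for some $i$ and $j$.
The leaders are independent of the sample.
For a fixed leader, the grades with frequency less than $\eta$ in $P_j$ cover at most an $M\eta$ fraction of $P_j$.
There are at most $\ub^3$ pairs of a leader and a draw, so this event has probability at most $\ub^3M\eta=\delta$.

The third is that $W_{j,i-1}\ne\emptyset$ and $\disc_{a_i}(W_{j,i-1},P_j)>\gamma\eta/2$ for some $i$ and $j$.
Condition on all choices made before $a_i$ is drawn.
They determine $W_{j,i-1}$ and $P_j$, while $a_i$ is uniform on a set of size at least $|L|-R\ub\ge n/4$.
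Hence, the conditional expectation of the discrepancy is at most $4\disc(P_j)$.
Moreover, $\mathbb E[\disc(P_j)]\le\varepsilon$ by the choice of $\mathcal P$.
By Markov's inequality and a union bound, the third event has probability at most $8\ub^2\varepsilon/(\gamma\eta)=\delta$.

If none of these events occurs, then $|W_{j,i}|\ge\eta|W_{j,i-1}|-\gamma\eta|P_j|/2$ for all $i$ and $j$.
Induction on $i\le J+1\le\ub$ gives $|W_{j,i}|\ge(\eta/2)^i|P_j|/5\ge\gamma|P_j|$.
Since $\gamma\sqrt n\ge\ub$ for large $n$, the round succeeds.
\end{proof}

It remains to count content leaders.
Fix a round and one of its $J+1$ leader positions, and let $a$ be the agent drawn there.
The leaders of the round form a uniformly random tuple of distinct agents of $N'$, independent of the sample.
Up to total variation distance $o(1)$, they are therefore independent uniform elements of $N$.
By Claim~\ref{cl:open}, \eqref{eq:quantiles}, and Claim~\ref{cl:round}, the following three conditions hold together with probability at least $\frac38\cdot\frac18\cdot(\frac14-\delta)-o(1)$: agent $a$ is modest, $a$ values the other leaders at $y_a$ or more in total, and $\underline T_a\ge t_a$.
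By Claim~\ref{cl:success}, the probability that the round also succeeds is at least $\frac3{256}-3\delta-o(1)>0.011$.

In this case, the followers contribute at least $\underline T_a$ to the utility of $a$, which is thus at least $y_a+t_a$.
As $a$ is modest and $S_1,\dots,S_d$ are the only open coalitions, $a$ is NS-content.
Hence, the expected number of NS-content agents is at least $0.011\,R(J+1)\ge0.011\,R\ub/K$, which exceeds $n/(400K)$ for large $n$.
\end{proof}

\subsection{Games with Few Content Agents}

Our next result shows that Theorem~\ref{thm:positive} is optimal up to a factor $O(\log\log d)$.
We describe the idea here and give the full proof in Appendix~\ref{app:negative}.

\begin{theorem}\label{thm:negative}
There is an absolute constant $d_0$ with the following property.
Let $2\le\lb<\ub$ and let $n$ be large with deficit $d\ge d_0$.
Assume that $\alpha$ is NS, or that $\alpha$ is CNS and $\lb\ge\ub/2$, or that $\alpha$ is IS and $\lb=\ub-1$.
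Then there is an ASHG with $n$ agents in which every $(\lb,\ub)$-partition has at most $100\,n\log\log d/\log d$ $\alpha$-content agents.
\end{theorem}

\begin{proof}[Proof idea]
We place the agents at about $\ub$ leaves of binary trees of height about $\log\log d$.
For any two agents in the same tree, a random tournament decides which of them dislikes the other.
The dislike grows steeply as the agents get closer.
Suppose that many open coalitions have, on average, at most a small multiple of $\log d$ members in some subtree.
Then almost every agent of that subtree finds an open coalition in which they dislike nobody from the subtree.
A full coalition can offer something comparable to only few agents of the subtree, because every pair of them contains a dislike.
The open coalitions are too small to crowd many subtrees, so $O(\ub\log\log d/\log d)$ sparsely used subtrees cover most agents.
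This limits the number of content agents in each full coalition.
A small cost per partner prevents concentrating the vacancies in few coalitions.
For NS, a small reward for liked partners prevents placing most agents in open coalitions.
\end{proof}

The condition on $\lb$ for IS cannot simply be dropped.
If the size bounds are far apart, the right to refuse newcomers removes the dependence on $d$.

\begin{proposition}\label{prop:IS}
Let $2\le\lb\le\ub/2$.
For large $n$, every ASHG with $n$ agents has a $(\lb,\ub)$-partition with at least $n/600$ IS-content agents.
\end{proposition}

\begin{proof}
Since $\lceil d/2\rceil\le\ub/2$, we can fix coalition sizes such that at most two coalitions are open and each has at least $\ub/2$ members.
Call an agent \emph{shunned} if at least $n/(8\ub)$ agents value them negatively.

If at least $n/2$ agents are shunned, take a uniformly random partition with these sizes.
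A shunned agent is refused by all open coalitions with probability at least $(1-e^{-1/16})^2-o(1)>1/300$, which suffices.

Otherwise, choose a set $N'$ of at least $n/2-\ub$ agents who are not shunned such that $\ub$ divides $n-|N'|$.
Group $N\setminus N'$ into full coalitions, and partition $N'$ uniformly at random with the remaining sizes.
Let $a\in N'$ be uniformly random.
The expected number of partners whom $a$ values negatively is at most $(\ub-1)\frac{n/(8\ub)}{|N'|-1}\le\frac14+o(1)$.
Let $v^+_a(b)=\max\{v_a(b),0\}$.
With probability at least $1/3-o(1)$, agent $a$ is in a full coalition that is at least as good under $v_a^+$ as every open coalition.
Indeed, padding the open coalitions with further random agents to size $\ub-1$ can only increase their value under $v^+_a$, and makes them exchangeable with the set of $a$'s partners.
If $a$ also values no partner negatively, then $a$ is NS-content.
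Hence, the expected number of content agents is at least $(1/12-o(1))|N'|>n/600$.
\end{proof}

\section{Conclusion}

We have measured how far size-constrained ASHGs can be from stability.
Counting deviators separates concepts that look alike in terms of existence.
For fixed bounds $2\le\lb<\ub$, five concepts can be satisfied for all but a constant number of agents, whereas NS, IS, and CNS can fail for linearly many whenever $\ub$ does not divide $n$.
For NS and large populations, the fraction of agents that can always be made content is $(\log d)^{-1+o(1)}$ as $d\to\infty$.

Several questions remain open.
Our two main bounds differ by a factor of order $\log\log d$.
We have also not determined the dependence on $d$ for CNS with $\lb<\ub/2$ or for IS with $\ub/2<\lb<\ub-1$.
For IS, Theorem~\ref{thm:negative} and Proposition~\ref{prop:IS} show that the behavior differs at the two ends of this range.
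Finally, our proof of Theorem~\ref{thm:positive} needs $n$ to be at least doubly exponential in $\ub$, and we have not optimized its constant.
It would be interesting to obtain the guarantee for populations of polynomial size, together with an efficient algorithm.

\appendix

\section{Proof of Theorem~\ref{thm:negative}}\label{app:negative}

\begin{proof}
Let $k=2^h$ be the largest power of two with $k\le\frac1{12}\log d$, and let $H_i=(6k^2)^{h+1-i}$ for $0\le i\le h+1$.
Since $\log H_0=O((\log\log d)^2)$, we can choose $d_0$ such that all $d\ge d_0$ satisfy
\begin{equation}\label{eq:d0}
h\ge1,\qquad k^2H_0\le\frac{\sqrt d-1}{2},\qquad\text{and}\qquad \exp\bigl(-d^{1/4}/3\bigr)\le\frac1k.
\end{equation}

Take $\lceil\ub/k\rceil\le2\ub/k$ complete binary trees of height $h$.
They have at least $\ub$ leaves in total.
Distribute the agents over the leaves as evenly as possible.
A \emph{block} of height $i$ is the set of agents below a node of height $i$, where leaves have height $0$.
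A \emph{district} is a block of height $h$.
A block of height $i$ has at most $2^i(n/\ub+1)$ members.

Let $\to$ be the tournament given by Lemma~\ref{lem:random} for $p=1/2$ and the family of all blocks.
Set $w_a(a)=0$, and for $a\ne b$ define
\[
w_a(b)=\begin{cases}
-1&\text{if $a$ and $b$ are in different districts,}\\
0&\text{if they are in the same district and } a\to b,\\
-1-H_i&\text{if their smallest common block has height $i$ and } b\to a.
\end{cases}
\]
The valuations are $v_a(b)=w_a(b)+\beta$ for $a\ne b$, where $\beta=1/2$ for NS, $\beta=0$ for CNS, and $\beta=1+H_0$ for IS.
They are nonpositive for CNS and nonnegative for IS.
In each case, the $\alpha$ deviations are therefore exactly the NS deviations, and we simply speak of content agents.

Fix a $(\lb,\ub)$-partition.
We start with the members of open coalitions.

\begin{claim}\label{cl:negopen}
At most $4n/k+o(n)$ members of open coalitions are content.
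\end{claim}

\begin{proof}
The \emph{shape} of a coalition is the vector of the sizes of its intersections with the districts.
There are $O(1)$ shapes.
Hence, only $o(n)$ agents belong to open coalitions whose shape occurs fewer than $r=\lceil\log n\rceil$ times.
For any other shape of an open coalition, fix $r$ coalitions of this shape.
For every district $D$, apply Lemma~\ref{lem:random}(b) to their intersections with $D$, where $Z=D$ and $t=\ub$.
It follows that, with $o(n)$ exceptions, every agent $a$ in an open coalition $C$ finds a coalition $S\ne C$ of the same shape with $a\to S\cap D$, where $D$ is the district of $a$.

For such an agent, $S$ is open and
\[
w_a(S)=-|S\setminus D|=-|C\setminus D|\ge w_a(C),
\]
with equality only if $a\to(C\cap D)\setminus\{a\}$.
By joining $S$, agent $a$ gets one more partner and thus gains $\beta+w_a(S)-w_a(C)$.
If $\beta>0$, then $a$ is not content.
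If $\beta=0$, then at most one such agent per coalition and district is content.
In that case $\lb\ge\ub/2$, so there are at most $(2n/\ub)(2\ub/k)=4n/k$ of them.
\end{proof}

Next, we show that most agents have a good outside option.
Let $U=(\beta-1)(\ub-1)$, which is the utility for $\ub-1$ partners from other districts.

\begin{claim}\label{cl:tempted}
There is a family $\mathcal B$ of at most $(2h+2)\ub/k$ pairwise disjoint blocks such that all but at most $3n/k+o(n)$ agents $a$ have the following property: $a$ lies in a block of $\mathcal B$, say of height $i$, and some open coalition $S$ with $a\notin S$ satisfies $v_a(S)\ge U-H_i/2$.
\end{claim}

\begin{proof}
First, assume that some coalition $S$ has at least $\sqrt d$ vacant seats.
Then $\lb<\ub-1$, and so $\beta\le1/2$.
Let $\mathcal B$ consist of the districts $D$ with $|S\cap D|\le k^2$.
There are at most $\ub/k^2$ other districts, and they contain at most $n/k+O(1)$ agents.
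For $D\in\mathcal B$ and $a\in D\setminus S$, we obtain from \eqref{eq:d0} that
\[
v_a(S)\ge(\beta-1)|S|-k^2H_0=U+(1-\beta)(\ub-1-|S|)-k^2H_0\ge U.
\]

Now assume that every coalition has fewer than $\sqrt d$ vacant seats.
As there are at least $d$ vacant seats, we can fix $m=\lceil\sqrt d\rceil$ open coalitions $S_1,\dots,S_m$.
Define the \emph{load} of a block $B$ as $\frac1m\sum_j|S_j\cap B|$.
A block is \emph{light} if its load is at most $k$, and \emph{heavy} otherwise.
The loads of the blocks of any one height sum to less than $\ub$, so at most $\ub/k$ of these blocks are heavy.
Let $\mathcal B$ be the family of inclusion-maximal light blocks.
Each of them is a district or one of the two children of a heavy block.
Hence, $|\mathcal B|\le2\ub/k+2h\ub/k$.

Agents not covered by $\mathcal B$ lie in heavy blocks of height $0$, so there are at most $n/k+O(1)$ of them.
Similarly, at most $n/k+O(1)$ agents lie in districts of load more than $k^2$.
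Consider a block $B\in\mathcal B$ of height $i$ in a district $D$ of load at most $k^2$.
By Markov's inequality, at least $m/3$ indices $j$ satisfy both $|S_j\cap B|\le3k$ and $|S_j\cap D|\le3k^2$.
Apply Lemma~\ref{lem:random}(b) to the sets $S_j\cap B$ for these indices, with $Z=B$ and $t=3k$.
We have $\frac m3\,2^{-3k}\ge d^{1/4}/3$.
By \eqref{eq:d0}, all but at most $|B|/k+o(n)$ agents $a\in B$ therefore satisfy $a\notin S_j$ and $a\to S_j\cap B$ for one of these indices $j$.
For such an agent,
\[
v_a(S_j)\ge(\beta-1)|S_j|-3k^2H_{i+1}\ge U-H_i/2.
\]
The last step uses that $\beta\le1$ or $|S_j|=\ub-1$.
Adding up the three kinds of exceptions proves the claim.
\end{proof}

Call the agents with the property in Claim~\ref{cl:tempted} \emph{tempted}.

\begin{claim}\label{cl:negfull}
Every full coalition contains at most $(4h+5)\ub/k$ agents that are both tempted and content.
\end{claim}

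\begin{proof}
Let $C$ be a full coalition and let $B\in\mathcal B$ be a block of height $i$ in a district $D$.
Let $X$ be the set of tempted and content agents in $C\cap B$, and assume that $X\ne\emptyset$.
Since $\to$ is a tournament, there is an $a\in X$ with $b\to a$ for at least $(|X|-1)/2$ agents $b\in X$.
Each of them satisfies $w_a(b)\le-1-H_i$.
As $a$ is tempted and content,
\[
U-\frac{H_i}{2}\le v_a(C)\le U+|C\cap D|-\frac{|X|-1}{2}H_i.
\]
Since $H_i\ge6k^2$, we obtain $|X|\le2+|C\cap D|/(3k^2)$.
Every district contains at most $k$ blocks of $\mathcal B$.
Summing over $\mathcal B$ thus gives at most $2|\mathcal B|+\ub/(3k)\le(4h+5)\ub/k$ agents.
\end{proof}

There are at most $n/\ub$ full coalitions.
By Claims~\ref{cl:negopen}, \ref{cl:tempted}, and~\ref{cl:negfull}, the number of content agents is at most $(4h+12)n/k+o(n)$.
Finally, $k>\frac1{24}\log d$ and $h\le\log\log d-3$, so $(4h+12)/k\le96\log\log d/\log d$.
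For large $n$, the theorem follows.
\end{proof}

\end{document}
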